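# Learned Distances and the Cost of Sample Splitting in Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

One can test for a discontinuity anywhere along a multivariate treatment boundary by learning the signs of the jumps on one subsample and running a univariate regression discontinuity (RD) test on another. This paper asks how much power such a reduction can retain when the first stage may rescale the distance to the boundary as well as reflect it. With bounded outcomes and known bounds on the density and on smoothness of order $s$, the resulting test controls size in finite samples for every first stage, even if the null law changes with past data.

Every test with this property, called sequential validity, is matched by a learned-distance test with a constant factor more data, simultaneously over a class of smooth, nondegenerate alternatives. The constant is dimension-free when smoothness is imposed only across the boundary. A test on $m$ observations that is valid only under i.i.d. sampling is matched with order $m^{1+1/(2s)}$ observations, and order $m^{1+1/(4s+1)}$ can be necessary.

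For Hölder-smooth designs with $d\ge2$ running variables, the exact detection rate of sequentially valid tests is derived. For $s=2$ it is $n^{-18/(5d+40)}$ when $d\le10$ and $n^{-4/(d+10)}$ otherwise. It is polynomially slower than a rate attainable under i.i.d. validity, and signs alone attain it exactly when $d\le4s+2$.

## 1 Introduction

Many regression discontinuity (RD) designs assign treatment through several running variables. Examples include geographic borders (Keele and Titiunik, 2015) and rules based on two test scores (Matsudaira, 2008). The first question in such a design is whether the outcome, or the density of the running variables, jumps anywhere along the boundary. This paper studies what is lost when that question is reduced to a univariate RD problem.

Cattaneo, Titiunik and Yu (2025a, 2025b) develop estimation and uniform inference along a boundary, and Chen and Gao (2025) study integrals over submanifolds. Crippa (2025) and Bugni, Crippa and Restrepo (2026) propose multivariate manipulation tests. The starting point here is Samiahulin (2026), who learns the sign of the jump by machine learning, aligns held-out observations with it, and applies a univariate estimator to the signed distance. The attraction is that a poor first stage should cost power rather than validity. That paper leaves open how to learn the distance metric. It also does not compare the power of the procedure with that of the best global test.

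This paper addresses both questions. The first stage outputs one function $b$ on the boundary. The second stage divides the signed distance by $b$, multiplies the outcome by $|b|^s$, and runs a univariate test with a bias-aware critical value. The sign of $b$ aligns the jumps, and its magnitude is the learned metric. The size guarantee uses only conditional moment bounds, so it survives when each observation comes from a different null law chosen in view of the past. Tests with this property are called *sequentially valid*.

This paper makes two contributions. Both cover outcomes and densities. They assume bounded outcomes and known bounds on the density and on smoothness. The alternatives must be nondegenerate, have jumps below a fixed constant, and meet the smoothness bound with room to spare.

First, learned distances are sufficient. Whatever a sequentially valid test detects with $m$ observations, one split and one learned distance detect with $Cm$ observations (Theorem 3). No structure on the pattern of jumps is needed. Whatever *any* valid test detects with $m$ observations, they detect with $Cm^{1+1/(2s)}$ (Theorem 4).

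Second, sequential validity has a polynomial cost. Theorem 5 gives the exact detection rates of sequentially valid tests and of sign tests over Hölder classes. Both are slower than the rate of a quadratic test that relies on i.i.d. sampling. Theorem 6 shows that the cost can be larger with many running variables. In several problems without smoothing bias under the null, by contrast, sample splitting attains the minimax rate (Gerber, Han and Polyanskiy, 2023; Kim and Ramdas, 2024).

Several tools are borrowed. Bias-aware inference follows Sacks and Ylvisaker (1978) and Armstrong and Kolesár (2018). Sequentially learned scores appear in Luedtke and van der Laan (2016) and Wager (2024). Sequential validity is a fixed-horizon version of validity over the fork-convex hull of Ramdas et al. (2022), who connect that hull to supermartingales. The proofs also use online-to-batch averaging (Cesa-Bianchi, Conconi and Gentile, 2004), a forward–backward decomposition in the spirit of Lyons and Zheng (1988), and the priors and quadratic tests of Ingster and Suslina (2003). The voting rule in Section 4 resembles the classifiers of Gerber, Han and Polyanskiy (2023).

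Subsections 1.1 and 1.2 give an example and the assumptions. Section 2 identifies the relevant measure of discontinuity. Section 3 defines the test and compares it with other tests. Section 4 derives detection rates, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Simple Example

Take twice differentiable regression functions, so that $s=2$. Suppose the jump has height $\rho$ on a fraction $\pi$ of the boundary and is zero elsewhere. Even with perfect signs, the pooled jump is $\pi\rho$. The univariate error is $n^{-2/5}$, so detection takes about $(\pi\rho)^{-5/2}$ observations. A rescaled distance can push the rest of the boundary out of the kernel window, and then about $\pi^{-1}\rho^{-5/2}$ observations suffice.

In practice the pattern must be learned. Table 1 previews the results for unknown smooth patterns. The first column is the classical pointwise estimation exponent, included for reference.

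**Table 1.** Exponent $e$ in the rate $n^{-e}$ when $s=2$.

| $d$ | Pointwise estimation | Best sign test | Best sequentially valid test | Quadratic test (i.i.d. only) |
|---|---|---|---|---|
| 2 | 0.333 | 0.360 | 0.360 | 0.364 |
| 5 | 0.222 | 0.277 | 0.277 | 0.286 |
| 10 | 0.143 | 0.200 | 0.200 | 0.211 |
| 20 | 0.083 | 0.117 | 0.133 | 0.138 |

### 1.2 Setup and Notation

The sample consists of the units in a fixed band around the boundary. An observation is $O=(Z,G,Y)$. Here $Z$ is the position along the boundary, $G\in[-1,1]$ is the signed distance, and $|Y|\le1$. The position lies in a standard Borel space $\mathcal Z$ with a known probability measure $\nu$.

For a smooth boundary, $Z$ is the closest boundary point. For a boundary that is a graph, $G$ may instead be the height above the graph. This covers corners, as with $G=\min(X_1,X_2)$.

Let $f$ be the density of $(Z,G)$ with respect to $\nu\otimes dg$, and let $r(z,g)=f(z,g)\,\mathbb E[Y\mid Z=z,G=g]$. Fix $s>0$ and put
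$$\ell=\lceil s\rceil-1,\qquad p=2+\frac1s,\qquad q=\frac{2s+1}{s+1},$$
so that $1/p+1/q=1$. The $C^s$ norm is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 1.** $f\le L$.

**Assumption 2.** One of the following versions holds. The version is fixed throughout.

(a) For each $z$ there are polynomials $r_+(z,\cdot)$ and $r_-(z,\cdot)$ of degree at most $\ell$ with $|r(z,g)-r_\pm(z,g)|\le L|g|^s$ for $\pm g>0$.

(b) $\mathcal Z=[0,1]^{d-1}$ with $d\ge2$, $\nu$ is Lebesgue measure, and $r$ has $C^s$ norm at most $L$ on each side of $g=0$.

Version (b) implies version (a). The jump is $\tau(z)=r(z,0+)-r(z,0-)$, and the null hypothesis is that $\tau=0$ almost everywhere. Two problems are treated together.

*Treatment effects.* The law of $(Z,G)$ lies in a given convex set $\mathcal F$, such as a ball of smooth densities or a single known law. When $f$ is continuous, $\tau(z)$ is $f(z,0)$ times the treatment effect. Fix a mean-zero law $\omega$ on $[-1,1]$ with second moment $\sigma^2>0$. For measurability, $\omega$ and all conditional laws of $Y$ are dominated by one $\sigma$-finite measure.

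*Density manipulation.* Here $Y\equiv1$, so $r=f$. Put $\omega=\delta_1$ and $\sigma^2=1$.

In both cases let $\Lambda=\nu\otimes dg\otimes\omega$. The last assumption is used only for power.

**Assumption 3.** The law $Q$ of $O$ satisfies $Q\ge\kappa\Lambda$ as measures, and $|\tau|\le\kappa\sigma^2$.

The first condition holds for some $\kappa>0$ if, for example, $f$ is bounded below and $Y=\pm1$ with conditional probabilities bounded below.

The null class $\mathcal P$ consists of the laws with $\tau=0$ that satisfy Assumptions 1–2 with constant $L$. The class $\mathcal Q$ consists of the laws that satisfy Assumptions 1–2 with a constant $L_0\ge1$ and Assumption 3 with a constant $\kappa\in(0,1/4]$. Both classes are convex. Throughout, $L\ge L_*$. Under (a), $L_*=2L_0$. Under (b), $L_*\ge2L_0$ depends only on $(s,d,L_0)$.

Norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $\nu$, and $Qu=\int u\,dQ$. Fix error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Constants $c,C$ depend on $s,L,L_0,\kappa,\sigma,\alpha,\beta$ and the kernel. Under (b) they also depend on $d$. Under (a) they do not depend on $(\mathcal Z,\nu)$.

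## 2 Identification

### 2.1 Learned Distances

Let $K$ be a bounded odd function supported on $[-1,1]$, with $\int_0^1K=1$ and $\int_0^1u^jK(u)\,du=0$ for $1\le j\le\ell$. Put $k_1=\int|u|^s|K(u)|\,du$ and $k_2=\int K^2$. For $b:\mathcal Z\to[-1,1]$, define
$$\psi_b(O)=|b(Z)|^s\,Y\,K\!\left(\frac{G}{b(Z)}\right),\qquad A(b)=\int|b|^{2s+1}d\nu,$$
with $\psi_b=0$ where $b=0$. This is a univariate RD score with running variable $G/b(Z)$. When $|b|$ is constant, it is the reflection used in the density test of Samiahulin (2026).

**Theorem 1.** *Under Assumptions 1–2, every measurable $b$ satisfies*
$$\left|\mathbb E\psi_b-\int \operatorname{sgn}(b)|b|^{s+1}\tau\,d\nu\right|\le k_1LA(b),\qquad \mathbb E\psi_b^2\le k_2LA(b).$$

One known number, $A(b)$, therefore controls both bias and variance. The function $b$ need not be smooth.

### 2.2 The Size of a Discontinuity

For a given $A(b)$, Hölder's inequality shows that the signal is largest when $b\propto\operatorname{sgn}(\tau)|\tau|^{1/s}$. It is then proportional to $\|\tau\|_p$. Signs alone give $\|\tau\|_1$, which is the parameter of Samiahulin (2026) up to normalization. The next result shows that $\|\tau\|_p$ is the right measure.

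**Theorem 2.** *For every $Q\in\mathcal Q$ there is a $P_Q\in\mathcal P$ with*
$$\frac12\le\frac{dP_Q}{dQ}\le\frac32,\qquad \int\Big(\frac{dP_Q}{dQ}-1\Big)^2dQ\le C\|\tau_Q\|_p^p.$$

Intuitively, a jump of height $|\tau(z)|$ can be smoothed away within a layer of width $|\tau(z)|^{1/s}$.

## 3 Estimation and Inference

### 3.1 The Test

Split a sample of size $2n$ in half. A *first stage* is any measurable, possibly randomized rule that computes $b$ from the first half. The *learned-distance test* rejects when
$$\sum_{i=n+1}^{2n}\psi_b(O_i)>k_1L\,nA(b)+\sqrt{k_2L\,nA(b)/\alpha}.\tag{1}$$
It is a *sign test* if $|b|$ is constant along the boundary. That constant may depend on the first half.

A test $\phi$ is identified with its rejection probability given the data. It is *valid* at level $\alpha$ if $\mathbb E\phi\le\alpha$ under i.i.d. sampling from every $P\in\mathcal P$. It is *sequentially valid* if $\mathbb E\phi\le\alpha$ whenever the conditional law of each observation, given the earlier ones, belongs to $\mathcal P$. Power always refers to i.i.d. sampling.

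Sequential validity describes the usual way of obtaining validity for every first stage. Suppose earlier observations choose the scores applied to later ones, and size is controlled through conditional moment bounds that hold throughout $\mathcal P$. Such an argument never uses that the observations share one law. It may involve any number of rounds and arbitrary scores, and it includes tests by betting. Cross-fitting with swapped folds need not be sequentially valid.

**Lemma 1.** *(i) For every first stage, test (1) is sequentially valid at level $\alpha$.*

*(ii) Suppose the first stage produces $w$ with $\|w\|_q\le1$ and sets*
$$b=\operatorname{sgn}(w)\,(|w|^q/n)^{1/(2s+1)}\,\mathbf 1\{|w|^q\le n\}.\tag{2}$$
*There is a constant $C_0$ such that, for $Q\in\mathcal Q$, the conditional power is at least $1-\beta/2$ whenever $\langle w,\tau_Q\rangle\ge C_0n^{-1/p}$.*

### 3.2 Comparison with Sequentially Valid Tests

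**Theorem 3.** *Let $\phi$ be a test on $m$ observations that is sequentially valid at level $1/4$, and let $n\ge Cm$. There is a first stage for which test (1) has power at least $1-\beta$ at every $Q\in\mathcal Q$ at which $\phi$ has power at least $3/4$.*

The first stage depends on $\phi$ but not on $Q$. Hence, for every subset of $\mathcal Q$, learned-distance tests and sequentially valid tests require the same sample size up to a constant factor. Further rounds of learning and more general scores cannot improve the order.

The proof turns $\phi$ into a learned convex set of laws. This set contains $Q$ with high probability and stays away from the null. By Theorem 2, all of its members have large jumps in $L^p$. By convexity, a single weight function detects them all.

### 3.3 Comparison with All Valid Tests

**Theorem 4.** *Let $\phi$ be any test on $m$ observations that is valid at level $1/4$, and let $n\ge Cm^{1+1/(2s)}$. There is a first stage for which test (1) has power at least $1-\beta$ at every $Q\in\mathcal Q$ at which $\phi$ has power at least $3/4$.*

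For $s=2$, a reduction to one dimension therefore never requires more than order $m^{5/4}$ observations. The first stage estimates how the power of $\phi$ would respond if the jump were removed, and uses that response as its weight function.

## 4 Detection Rates

This section shows that the extra power of $m$ in Theorem 4 cannot be removed entirely. In the treatment effect problem, $\mathcal F$ is now assumed to contain the uniform law $\nu\otimes dg/2$. The lower bounds rest on the following inequality.

**Lemma 2.** *Take a prior on $\mathcal Q$ whose posterior predictive laws lie in $\mathcal Q$, such as any finitely supported prior. Let $\bar\tau_k$ be the posterior mean of $\tau$ after $k$ observations. A sequentially valid level-$\alpha$ test on $n$ observations has average power at most*
$$\alpha+C\Big(\sum_{k<n}\mathbb E\|\bar\tau_k\|_p^p\Big)^{1/2}.$$

In other words, such a test can detect only the part of the jump that can be predicted.

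### 4.1 Smooth Jumps

A family of level-$\alpha$ tests on $2n$ observations has *detection rate* $\rho_n$ if two conditions hold for large $n$. Some member has power at least $1-\beta$ at every $Q\in\mathcal Q$ with $\|\tau_Q\|_1\ge C\rho_n$. No member does so when $C$ is replaced by a small constant $c>0$.

**Theorem 5.** *Under Assumption 2(b), the following hold.*

*(i) Sequentially valid tests and learned-distance tests both have detection rate $n^{-e}$, where*
$$e=\begin{cases}\dfrac{s(4s+1)}{(2s+1)(4s+d)},& d\le4s+2,\\[2ex]\dfrac{2s}{4s+d+2},& d>4s+2.\end{cases}$$

*(ii) Sign tests have the same detection rate when $d\le4s+2$. When $d>4s+2$, they have the slower rate $n^{-e'}$, where*
$$e'=\frac{s(3s+1)}{(2s+1)(2s+d)}.$$

*(iii) For large $n$, some valid test has power at least $1-\beta$ at every $Q\in\mathcal Q$ with $\|\tau_Q\|_1\ge Cn^{-2s/(4s+d+1)}$. This exponent exceeds $e$ for every $d\ge2$.*

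The optimal first stage is explicit. It divides the boundary into cells, takes a majority vote in each cell, and abstains on ties. It uses a wider band than the second stage does. When $d>4s+2$, most cells are empty, and abstention improves the rate.

The proof of (ii) also gives a fact that does not involve critical values. There are smooth designs with $\|\tau\|_1$ of larger order than $n^{-s/(2s+1)}$ at which the jump aligned by learned signs is only $O_P(n^{-s/(2s+1)})$, whichever learner is used. Sign errors are therefore not uniformly negligible at the univariate rate, even with two running variables.

### 4.2 Many Running Variables

**Theorem 6.** *Under Assumption 2(a), for every large $m$ there are a flat boundary of dimension of order $m^2$ and a set of alternatives in $\mathcal Q$ with the following properties. A valid level-$\alpha$ test on $m$ observations has power at least $1-\beta$ throughout the set. Every sequentially valid level-$\alpha$ test with that power needs at least $cm^{1+1/(4s+1)}$ observations.*

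## 5 Conclusion

Under the stated assumptions, a learned signed distance and a univariate RD test reproduce the power of every sequentially valid test, up to a constant factor in sample size. Sequential validity itself has a polynomial cost, and the resulting detection rate is exact over Hölder classes.

Three questions remain. The worst-case cost over arbitrary subsets of $\mathcal Q$ is only bracketed, between $m^{1+1/(4s+1)}$ and $m^{1+1/(2s)}$. The first stages in Theorems 3 and 4 are not shown to be computationally efficient. Finally, the constants are not optimized, and $(s,L)$ is taken as known.

## 6 Appendix

Two pieces of notation are used throughout. For $h\in(0,1]$, let
$$\tau^h(z)=\int h^{-1}K(g/h)\,r(z,g)\,dg=\int_0^1K(u)\{r(z,hu)-r(z,-hu)\}\,du.$$
The moment conditions on $K$ give
$$|\tau^h-\tau|\le k_1Lh^s,\tag{3}$$
with $L_0$ in place of $L$ on $\mathcal Q$.

For a function $t(z,g)$ that is even in $g$, let $S[t]$ be the signed measure with $\Lambda$-density $y\operatorname{sgn}(g)\,t(z,g)/(2\sigma^2)$. It has total mass zero, and adding it to a law changes $r$ by $\operatorname{sgn}(g)t/2$. In the treatment effect problem it leaves $f$ unchanged. If $Q\ge\kappa\Lambda$, then
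$$\Big|\frac{dS[t]}{dQ}\Big|\le\frac{\sup|t|}{2\kappa\sigma^2},\qquad\int\Big(\frac{dS[t]}{dQ}\Big)^2dQ\le\frac1{4\kappa\sigma^2}\iint t^2\,dg\,d\nu.\tag{4}$$

### 6.1 Proofs of Lemmas

These proofs use Theorems 1 and 2, whose own proofs use no lemmas.

#### 6.1.1 Proof of Lemma 1

(i) Condition on the first half and on $b$. By Theorem 1, each summand in (1) has conditional mean at most $k_1LA(b)$ and conditional variance at most $k_2LA(b)$. Apply Chebyshev's inequality to the martingale of centered summands. If $A(b)=0$, the sum vanishes almost surely and the test accepts.

(ii) Under (2), $nA(b)\le1$. The critical value and the bias and variance of the sum are therefore bounded by constants. Since $|\tau|\le1$,
$$n\int\operatorname{sgn}(b)|b|^{s+1}\tau\,d\nu=n^{1/p}\int_{|w|^q\le n}w\tau\,d\nu\ge n^{1/p}\langle w,\tau\rangle-1.$$
The last step uses $\int_{|w|^q>n}|w|\,d\nu\le n^{-(q-1)/q}=n^{-1/p}$. Chebyshev's inequality completes the proof. ∎

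#### 6.1.2 Proof of Lemma 2

Let $\bar Q_k$ be the predictive law after $k$ observations. Its jump is $\bar\tau_k$. Define a second process by drawing observation $k+1$ from $P_{\bar Q_k}$. The formulas in the proof of Theorem 2 make this a measurable kernel. Under this process, the test rejects with probability at most $\alpha$.

By Theorem 2,
$$\mathrm{KL}(\bar Q_k\|P_{\bar Q_k})\le\chi^2(\bar Q_k\|P_{\bar Q_k})\le2\chi^2(P_{\bar Q_k}\|\bar Q_k)\le C\|\bar\tau_k\|_p^p.$$
The chain rule and Pinsker's inequality give the claim. ∎

#### 6.1.3 Two Auxiliary Lemmas

The first is the standard quadratic test, adapted to a boundary.

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto an $N$-dimensional subspace of $L^2(\nu)$, and let $h\in(0,1]$. There is a valid level-$\alpha$ test on $2n$ observations with power at least $1-\beta$ at every $Q\in\mathcal Q$ with*
$$\|\Pi\tau_Q\|_2\ge C\{h^s+N^{1/4}(nh)^{-1/2}\}.$$

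*Proof.* Let $\mathbf e(z)$ be the vector of an orthonormal basis. Average $\mathbf e(Z)h^{-1}K(G/h)Y$ over each half of the sample, and let $T$ be the inner product of the two averages. Each average has covariance at most $\varepsilon I$, where $\varepsilon=k_2L/(nh)$. Hence
$$\mathbb ET=\|\Pi\tau^h\|_2^2,\qquad\operatorname{Var}T\le2\varepsilon\,\mathbb ET+N\varepsilon^2.$$
Put $x=(k_1Lh^s)^2+\sqrt N\varepsilon$, so that $\operatorname{Var}T\le2x\,\mathbb ET+x^2$. By (3), $\mathbb ET\le x$ under the null. Rejecting when $T>(1+\sqrt{3/\alpha})x$ therefore has level $\alpha$. Under the stated alternatives, (3) makes $\mathbb ET/x$ exceed any prescribed constant, and Chebyshev's inequality gives the power. ∎

The second is an $L^1$ version of a lemma in Arias-Castro, Pelletier and Saligrama (2018).

**Lemma 4.** *Under Assumption 2(b), let $1/h$ be a multiple of $\ell+1$. Divide $\mathcal Z$ into cubes of side $h$ and volume $v=h^{d-1}$, and let $\tau_j$ be the average of $\tau$ on cube $j$. Then $v\sum_j|\tau_j|\ge c\|\tau\|_1-Ch^s$.*

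*Proof.* Group the cubes into blocks with $\ell+1$ cubes per side. Suppose a polynomial of degree at most $\ell$ has zero average on every cube of a block. Its moving average is a polynomial with the same leading part that vanishes on a grid with $\ell+1$ points per side. The polynomial is therefore zero.

By equivalence of norms and scaling, the $L^1$ norm on a block of any polynomial of degree at most $\ell$ is at most $Cv$ times the sum of its absolute cube averages. On each block, $\tau$ is within $Ch^s$ of such a polynomial. Summing over blocks gives the claim. ∎

### 6.2 Proofs of Theorems

#### 6.2.1 Proof of Theorem 1

Since $K$ is odd,
$$\mathbb E\psi_b=\int\operatorname{sgn}(b(z))\,|b(z)|^{s+1}\,\tau^{|b(z)|}(z)\,\nu(dz).$$
The first bound follows from (3). The second follows from $|Y|\le1$, $f\le L$ and $\int K(g/b)^2dg=k_2|b|$. ∎

#### 6.2.2 Proof of Theorem 2

Set $P_Q=Q-S[\tau\Theta]$ for a cutoff $\Theta(z,|g|)\in[0,1]$ chosen below. By (4) and Assumption 3, $P_Q$ is a probability measure with the stated density ratio. Its function $r$ is
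$$\Big\{r-\tfrac12\operatorname{sgn}(g)\tau\Big\}+\tfrac12\operatorname{sgn}(g)R,\qquad R=\tau(1-\Theta).$$
The term in braces has no jump. In the density problem, the new density is at most $L_0+1\le L$. It remains to control the smoothness of $R$ and to show that $\iint\tau^2\Theta^2\le C\|\tau\|_p^p$.

*Version (a).* Take $\Theta=\mathbf 1\{|g|<|\tau(z)|^{1/s}\}$. Then $|R|\le|g|^s$, so $P_Q\in\mathcal P$. Also $\iint\tau^2\Theta^2=2\|\tau\|_p^p$.

*Version (b).* A Whitney-type cutoff is used. Distances are in the sup norm. On a rectangle in $\mathcal Z$ with sides comparable to $t\le1$, Taylor's theorem and equivalence of norms on polynomials give
$$\sup|\partial^\gamma\tau|\le Ct^{-|\gamma|}\big(\sup|\tau|+t^s\big),\qquad|\gamma|\le\ell.\tag{5}$$
For $z\in\mathbb R^{d-1}$, put
$$\delta(z)=\max_{y\in\mathcal Z}\big(|\tau(y)|^{1/s}-|y-z|\big)_+.$$
This function is 1-Lipschitz and at most 1, and $|\tau|\le\delta^s$ on $\mathcal Z$. Let $\varphi$ be a smooth probability density supported in $\{(u,t):|u|\le1,\ 2\le t\le3\}$. For $g>0$, define
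$$\Theta(z,g)=\iint\mathbf 1\{\delta(z+gu)>gt\}\,\varphi(u,t)\,du\,dt.$$
Then $\Theta=1$ if $\delta(z)>4g$, and $\Theta=0$ if $\delta(z)\le g$. A change of variables moves $(z,g)$ into $\varphi$ and shows that $|\partial^\gamma\Theta|\le C_\gamma g^{-|\gamma|}$ for every $\gamma$.

Consider the box of points of $\mathcal Z\times(0,1]$ within $g/2$ of $(z,g)$. Either $R$ vanishes on the box, or $\delta\le7g$ throughout it. In the second case, (5) and the Leibniz rule give
$$|\partial^\gamma R|\le Cg^{s-|\gamma|},\qquad|\gamma|\le\ell.\tag{6}$$
They also bound by $C$ the Hölder constants, on the box, of the derivatives of order $\ell$. Two points that share no box are at distance at least half the larger of their heights, so (6) gives the Hölder bound for them too. Hence $R$, extended by zero to $g=0$, has $C^s$ norm bounded in terms of $(s,d,L_0)$. This determines $L_*$ and gives $P_Q\in\mathcal P$.

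Next, $\iint\tau^2\Theta^2\le2\int\delta^{sp}d\nu$. Fix $z\in\mathcal Z$ with $\delta(z)>0$, let $y$ attain the maximum, and put $t=|\tau(y)|^{1/s}=\delta(z)+|y-z|$. Then $\delta(y)\le t$, so $|\tau|\le(2t)^s$ within distance $t$ of $y$. By (5), or by Hölder continuity if $s\le1$, it follows that $|\tau|\ge t^s/2$ within distance $ct$ of $y$. All of these points lie within $2t$ of $z$.

Thus $\delta(z)^s\le t^s\le C\,\mathsf M\tau(z)$, where $\mathsf M$ is the Hardy–Littlewood maximal operator and $\tau$ is extended by zero. The inequality $\|\mathsf M\tau\|_p\le C\|\tau\|_p$ for $p>1$ (Stein, 1970, Chapter I) completes the proof. ∎

#### 6.2.3 Proof of Theorem 3

*Step 1: from the test to scores.* Put $V_m=\phi$ and
$$V_{k-1}(o_1,\dots,o_{k-1})=\sup_{P\in\mathcal P}\int V_k(o_1,\dots,o_{k-1},o)\,P(do).$$
The class $\mathcal P$ is dominated, hence separable in total variation. The supremum can therefore be taken over a fixed countable set, and near-maximizers can be chosen measurably. Using them as conditional laws shows that $V_0\le1/4$.

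Take $J$ blocks $(O_{j1},\dots,O_{jm})$ from the first half, where $J$ is a large constant. Define
$$\xi_{jk}(o)=\frac{1+V_k(O_{j1},\dots,O_{j,k-1},o)}{1+V_{k-1}(O_{j1},\dots,O_{j,k-1})}-1,\qquad W=\frac1J\sum_{j,k}\xi_{jk}.$$
Then $\xi_{jk}\in[-1/2,1]$. For every realization of the data, $PW\le0$ for all $P\in\mathcal P$.

*Step 2: the averaged score detects $Q$.* Let $\phi$ have power at least $3/4$ at $Q$, and let $\phi_j$ be its value on block $j$. Telescoping and concavity give
$$\sum_k\log\{1+\xi_{jk}(O_{jk})\}=\log\frac{1+\phi_j}{1+V_0}\ge\phi_j\log2-\log\tfrac54.$$
The right side is bounded and has mean above $0.29$. For large $J$, its average over $j$ exceeds $0.2$ with probability at least $1-\beta/4$.

On $[-1/2,1]$, one has $\sqrt{1+x}\le1+x/2-x^2/12$. Successive conditioning then shows that
$$\exp\Big(\frac12\sum_{j,k}\big[\log\{1+\xi_{jk}(O_{jk})\}-Q(\xi_{jk}-\xi_{jk}^2/6)\big]\Big)$$
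has mean at most one. By Markov's inequality, the sum in the exponent is at most $2\log(4/\beta)$ with probability at least $1-\beta/4$. Cauchy–Schwarz gives $W^2\le(m/J)\sum\xi_{jk}^2$. Hence, for large $J$, with probability at least $1-\beta/2$,
$$Q\in\mathcal Q_W:=\Big\{Q'\in\mathcal Q:\ Q'\Big(W-\frac{W^2}{6m}\Big)>\frac1{10}\Big\}.$$

*Step 3: one weight works on all of $\mathcal Q_W$.* Let $Q'\in\mathcal Q_W$, and write $\chi^2=\chi^2(P_{Q'}\|Q')$. Since $P_{Q'}W\le0$,
$$Q'W\le(Q'-P_{Q'})W\le\sqrt{\chi^2\,Q'W^2}\le\frac{Q'W^2}{6m}+\frac32m\chi^2.$$
Thus $\chi^2>1/(15m)$, and Theorem 2 gives $\|\tau_{Q'}\|_p\ge2c_1m^{-1/p}$ for a constant $c_1>0$.

The set $\mathcal Q_W$ is convex, and $Q'\mapsto\tau_{Q'}$ is affine. The jumps of its members therefore form a convex set that misses the open $L^p$ ball of radius $2c_1m^{-1/p}$. By the Hahn–Banach theorem, some $w$ with $\|w\|_q=1$ satisfies $\langle w,\tau_{Q'}\rangle\ge2c_1m^{-1/p}$ on $\mathcal Q_W$.

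*Step 4: a measurable choice.* Fix a dense sequence $(w_l)$ in the unit sphere of $L^q$. Fix also a countable subset $\mathcal D$ of $\mathcal Q$ that is dense for the sum of total variation and the $L^p$ distance between jumps. Choose the first $w_l$ with $\langle w_l,\tau_{Q'}\rangle\ge c_1m^{-1/p}$ for all $Q'\in\mathcal D\cap\mathcal Q_W$. One exists by Step 3, because all jumps are bounded by one.

This choice is measurable. Since $W$ is bounded, $\mathcal Q_W$ is relatively open, so the inequality extends to all of $\mathcal Q_W$. Lemma 1(ii) applies once $n\ge\max\{J,(C_0/c_1)^p\}\,m$. ∎

#### 6.2.4 Proof of Theorem 4

Averaging over permutations makes $\phi$ symmetric without changing its level or power. Let $\phi$ have power at least $3/4$ at $Q\in\mathcal Q$. Define $h$ by $h^s=\eta/\sqrt m$, where $\eta$ is a small constant.

*Step 1: a law close to the null.* The law $P^0=Q-S[\tau]$ belongs to $\mathcal P$ and satisfies $P^0\ge\kappa\Lambda/2$. Put $P=Q-S[\tau^h]$. For small $\eta$, (3) and (4) give
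$$\tfrac14\le dP/dQ\le2,\qquad\mathrm{KL}(P\|P^0)\le C\eta^2/m.$$
Pinsker's inequality then yields $Q^{\otimes m}\phi-P^{\otimes m}\phi\ge0.4$ for small $\eta$.

*Step 2: unbiased estimates of $Q$ and $P$.* For bounded $u$, put
$$\Delta u(z)=\iint u(z,g,y)\,\frac{y\operatorname{sgn}(g)}{2\sigma^2}\,dg\,\omega(dy).$$
The operator $\Delta$ annihilates constants. Cauchy–Schwarz and $Q\ge\kappa\Lambda$ give
$$\|\Delta u\|_2^2\le\frac{\operatorname{Var}_Qu}{2\kappa\sigma^2}.\tag{7}$$
Also $(Q-P)u=\langle\Delta u,\tau^h\rangle$.

Construct independent random measures $\mu_k$ and $\mu_k'$, for $k\le m$, from disjoint parts of the first half. Let $\mu_k$ be the empirical measure of $J$ observations. Let $\mu_k'u$ be the mean of $u$ over $J$ observations, minus the mean of $h^{-1}K(G/h)Y\Delta u(Z)$ over $\lceil J/h\rceil$ further observations.

These signed measures have mass one and means $Q$ and $P$. The variable in the last average has second moment at most $k_2L_0h^{-1}\|\Delta u\|_2^2$. By (7) and the bounds on $dP/dQ$,
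$$\operatorname{Var}(\mu_ku)\le\varepsilon\operatorname{Var}_Qu,\qquad\operatorname{Var}(\mu_k'u)\le\varepsilon\operatorname{Var}_Pu,\qquad\varepsilon=C/J.\tag{8}$$
Take $J$ large enough that $\varepsilon\le1/2$. For fixed $J$ and $\eta$, the construction uses at most $Cm^{1+1/(2s)}$ observations.

*Step 3: replacing one coordinate at a time.* Define
$$u_k(o)=(\mu_1\otimes\dots\otimes\mu_{k-1}\otimes\delta_o\otimes\mu'_{k+1}\otimes\dots\otimes\mu'_m)\phi,\qquad U=\sum_{k=1}^mu_k.$$
Let $\phi=\sum_I\phi_I$ be the Hoeffding decomposition under $Q^{\otimes k}\otimes P^{\otimes(m-k)}$. Integrating a coordinate in $I$ against its random measure is the same as integrating it against the centered measure. Different sets $I$ therefore give orthogonal terms. By (8), each such integration multiplies the second moment by at most $\varepsilon$. Hence
$$\mathbb E\operatorname{Var}_Qu_k\le\sum_{I\ni k}\varepsilon^{|I|-1}\|\phi_I\|^2\le\frac1k\sum_{I\ne\emptyset}|I|\varepsilon^{|I|-1}\|\phi_I\|^2\le\frac1{4k}.$$
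The middle step uses symmetry in the first $k$ coordinates. The last uses $|I|\varepsilon^{|I|-1}\le1$ and $\operatorname{Var}\phi\le1/4$.

The same argument under $Q^{\otimes(k-1)}\otimes P^{\otimes(m-k+1)}$ gives $\mathbb E\operatorname{Var}_Pu_k\le1/\{4(m-k+1)\}$. The two variances are within a factor of four of each other. Both therefore have expectation at most $2/m$.

Likewise, $F=(\bigotimes_k\mu_k)\phi$ and $F'=(\bigotimes_k\mu_k')\phi$ have variances at most $\varepsilon/4$. Their means are $Q^{\otimes m}\phi$ and $P^{\otimes m}\phi$. Telescoping gives
$$F-F'=(Q-P)U+\sum_k(\mu_k-Q)u_k-\sum_k(\mu_k'-P)u_k.$$
Given all the $\mu'_j$, the first sum is a martingale in increasing $k$. Given all the $\mu_j$, the second is a martingale in decreasing $k$. By (8), each has mean zero and variance at most $2\varepsilon$. Thus $\langle\Delta U,\tau^h\rangle=(Q-P)U$ has mean at least $0.4$ and standard deviation at most $4\sqrt\varepsilon$.

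*Step 4: the weight function.* By (7), $\mathbb E\|\Delta U\|_2\le\sqrt{m/(\kappa\sigma^2)}$. For large $J$, with probability at least $1-\beta/2$,
$$\langle\Delta U,\tau^h\rangle\ge0.3,\qquad\|\Delta U\|_2\le\frac4\beta\sqrt{\frac m{\kappa\sigma^2}}.$$
On this event, (3) gives $\langle\Delta U,\tau\rangle\ge0.2$ when $\eta$ is small. Take $w=\Delta U/\|\Delta U\|_2$, with $w=0$ if the denominator vanishes. Since $q<2$, $\|w\|_q\le1$. On the same event, $\langle w,\tau\rangle\ge cm^{-1/2}$. Lemma 1(ii) applies once $n\ge Cm^{p/2}=Cm^{1+1/(2s)}$. ∎

#### 6.2.5 Proof of Theorem 5

Use the cubes of Lemma 4. Write
$$\lambda=nh^d,\qquad\lambda_-=\min(\lambda,1),\qquad\lambda_+=\max(\lambda,1),\qquad a=\lambda_-\sqrt{\lambda_+}.$$
Choose $h$ so that
$$h^{2s}\lambda_-^{1/p}\sqrt{\lambda_+}\asymp n^{-1/p}\ \text{ in (i)},\qquad h^{2s}a\asymp n^{-1/p}\ \text{ in (ii)}.\tag{9}$$
Solving (9) shows that $h^s$ has the order of the claimed rate. Also, $\lambda$ stays bounded away from zero exactly when $d\le4s+2$. Since $d\ge2$, in both parts
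$$h\to0,\qquad nh^{2s+1}\to\infty,\qquad\lambda h^{2s}\to0.\tag{10}$$
For the last limit, note that $\lambda h^{2s}\asymp(nh^{2s+1})^{-2/p}$ when $\lambda\ge1$.

*Step 1: the voting rule.* Use a Poisson number of first-half observations, with mean $n/2$. This number exceeds $n$ with probability tending to zero, so the sample may be treated as unlimited. Each observation with $|G|\le h$ casts a random vote $\pm1$ with conditional mean $K(G/h)Y/\sup|K|$. Let $M_j$ be the sum of the votes in cube $j$. Put $\hat s=\hat s_j=\operatorname{sgn}(M_j)$ on that cube, with $\operatorname{sgn}(0)=0$.

The numbers of positive and negative votes in the cubes are independent Poisson variables with means $\lambda_j(1\pm\theta_j)/2$. Since $\kappa\le f\le L_0$, one has $\lambda_j\asymp\lambda$. Moreover, $\theta_j$ is the average of $\tau^h$ on cube $j$ times a factor in $[c,C]$. Comparing the probabilities of $M_j=k$ and $M_j=-k$ gives
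$$\mathbb E\hat s_j=\mathbb E\tanh\big(|M_j|\operatorname{artanh}\theta_j\big).\tag{11}$$
Put $x=\mathbb EM_j^2=\lambda_j+\lambda_j^2\theta_j^2$. Then $\mathbb EM_j^4\le C(x^2+x)$. The Paley–Zygmund inequality and integrality give $\mathbb P(|M_j|\ge c\sqrt{\lambda_+})\ge c\lambda_-$. In addition,
$$\mathbb E|M_j|\le\min(\lambda_j,\sqrt x),\qquad\operatorname{Var}\hat s_j\le\min\{C\lambda_-,\ 4/(\lambda_j\theta_j^2)\}.$$
The last bound uses Chebyshev's inequality for the event $\theta_jM_j\le0$.

Let $e_j=\tau_j\mathbb E\hat s_j$. If $|\tau_j|\ge2k_1L_0h^s$, then $\theta_j/\tau_j\in[c,C]$ by (3). For these cubes,
$$e_j\ge c\lambda_-|\tau_j|\min\{1,\sqrt{\lambda_+}|\tau_j|\},\qquad\operatorname{Var}(\tau_j\hat s_j)\le C\lambda_-\min\{\tau_j^2,1/\lambda_+\}\le\frac{Ce_j}{\sqrt{\lambda_+}}.$$
For the other cubes, $|\tau_j|+|\theta_j|\le Ch^s$. By (10) and (11), they satisfy
$$|e_j|\le Cah^{2s},\qquad\operatorname{Var}(\tau_j\hat s_j)\le Cah^{2s}/\sqrt{\lambda_+}.$$

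*Step 2: upper bounds in (i) and (ii).* Let $T=\langle\hat s,\tau\rangle=v\sum_j\tau_j\hat s_j$, and fix a large constant $B$. By Lemma 4, $v\sum|\tau_j|\ge2Bh^s$ once $\|\tau\|_1$ is a large enough multiple of $h^s$. The cubes with $|\tau_j|\ge Bh^s$ contribute at least $Bh^s$ to this sum. By (10), $Bh^s\sqrt{\lambda_+}\le1$ for large $n$. Step 1 then gives
$$\mathbb ET\ge cB^2ah^{2s},\qquad\frac{\operatorname{Var}T}{(\mathbb ET)^2}\le\frac{Cv}{\sqrt{\lambda_+}\,ah^{2s}}=\frac C{nh^{2s+1}}\to0.$$

For (i), take $w=\hat s/\|\hat s\|_q$, with $w=0$ if $\hat s=0$. Since $\mathbb E\|\hat s\|_q^q\le C\lambda_-$, with probability at least $1-\beta/2$,
$$\langle w,\tau\rangle\ge cB^2ah^{2s}\lambda_-^{-1/q}\ge cB^2n^{-1/p}.$$
Lemma 1 applies for large $B$.

For (ii), let $w=\hat s$ on cubes without a tie, and fill tied cubes with alternating stripes of $\pm1$. The jumps in $\mathcal Q$ share a modulus of continuity, so fine enough stripes change $T$ by at most $1/n$. Then (2) defines a sign test, and $\langle w,\tau\rangle\ge cB^2n^{-1/p}$ with probability tending to one. Lemma 1 applies again.

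*Step 3: a prior.* Let $\zeta$ be a smooth function supported in $(-1/2,1/2)^d$, even in its last coordinate, with $\zeta(0)\ne0$. Let $z_j$ be the cube centers, and put $\rho=\eta h^s$ for a small constant $\eta$. For independent uniform signs $\epsilon_j$, define
$$Q_\epsilon=\frac\Lambda2+S\Big[\rho\sum_j\epsilon_j\,\zeta\Big(\frac{z-z_j}h,\frac gh\Big)\Big].$$
For small $\eta$, these laws lie in $\mathcal Q$, and all have $\|\tau\|_1=c\rho$.

The density of $Q_\epsilon$ relative to $\Lambda/2$ is $1+\sum_j\epsilon_ju_j$. The functions $u_j$ are odd in $g$ and bounded by $C\rho$. They have disjoint supports, each of probability at most $Ch^d$. After $k\le2n$ observations, the signs are therefore independent under the posterior, with means
$$\bar\epsilon_j=\tanh\Big(\sum_{i\le k}\operatorname{artanh}u_j(O_i)\Big).$$
Given $\epsilon$, the summands are i.i.d., with mean $O(\rho^2h^d)$ and $t$-th absolute moment $O(\rho^th^d)$ for each fixed $t\ge1$.

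For independent centered variables and $p\ge2$, Rosenthal's (1970) inequality states that
$$\mathbb E\Big|\sum X_i\Big|^p\le C_p\Big\{\Big(\sum\mathbb EX_i^2\Big)^{p/2}+\sum\mathbb E|X_i|^p\Big\}.$$
Since $\lambda\rho^2\to0$, this inequality and the first two moments give
$$\mathbb E|\bar\epsilon_j|^p\le C\rho^p(\lambda^{p/2}+\lambda),\qquad\mathbb E|\bar\epsilon_j|\le C\rho\min(\sqrt\lambda,\lambda)=C\rho a.\tag{12}$$

*Step 4: lower bound in (i).* By (9) and (12),
$$\mathbb E\|\bar\tau_k\|_p^p\le C\rho^{2p}\lambda_-\lambda_+^{p/2}\le C\eta^{2p}/n.$$
Lemma 2 bounds the average power by $\alpha+C\eta^p$. This is below $1-\beta$ for small $\eta$.

*Step 5: lower bound in (ii).* Write $b=h_0w$, where $|w|=1$ and $h_0>0$; a test with $b=0$ never rejects. Given the first half, $\langle w,\tau-\bar\tau_n\rangle$ has mean zero and variance at most
$$Ch^{2s}v=\frac{C\lambda h^{2s}}{nh}=o(n^{-2/p}),$$
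by (10). Also $|\langle w,\bar\tau_n\rangle|\le\|\bar\tau_n\|_1$, whose mean is at most $C\rho^2a\le C\eta^2n^{-1/p}$. For each fixed $\varepsilon>0$, therefore,
$$\mathbb P\big(|\langle w,\tau\rangle|>\varepsilon n^{-1/p}\big)\le C\eta^2/\varepsilon+o(1).$$

Work outside this event, and put $x=nA(b)$. By Theorem 1, the sum in (1) has conditional mean at most $\varepsilon x^{1/q}+k_1L_0x$ and conditional variance at most $k_2L_0x$. Now $x^{1/q}\le x+\sqrt x$ and $L\ge2L_0$. For small $\varepsilon$, the critical value thus exceeds the mean by at least $\sqrt{k_2L_0x/\alpha}$, and the conditional power is at most $\alpha$. Taking $\eta$ small completes (ii).

*Step 6: part (iii).* Apply Lemma 3 to the functions that are constant on cubes of side $h\asymp n^{-2/(4s+d+1)}$. Then $N^{1/4}(nh)^{-1/2}\asymp h^s$. By Lemma 4,
$$\|\Pi\tau\|_2\ge v\sum_j|\tau_j|\ge c\|\tau\|_1-Ch^s.$$
This proves the power claim. The comparison of exponents is immediate when $d>4s+2$. Otherwise it reduces to $(4s+1)(4s+d+1)<(4s+2)(4s+d)$, which holds for $d>1$. ∎

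#### 6.2.6 Proof of Theorem 6

Let $\nu$ be uniform on $[-\sqrt3,\sqrt3]^N$, where $N=\lfloor c_2m^2\rfloor$ and $c_2$ is a small constant. For a unit vector $\theta\in\mathbb R^N$, put
$$\tau_\theta(z)=\kappa\sigma^2\tanh(\theta\cdot z),\qquad Q_\theta=\Lambda/2+S[\tau_\theta].$$
These laws and all their mixtures lie in $\mathcal Q$.

Let $\Pi$ project onto the span of the coordinate functions. The variable $X=\theta\cdot Z$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. By the Paley–Zygmund inequality,
$$\|\Pi\tau_\theta\|_2\ge\kappa\sigma^2\,\mathbb E[X\tanh X]\ge c.$$
Apply Lemma 3 with a small constant $h$, and then take $c_2$ small. This gives the valid test on $m$ observations.

For the lower bound, let $\theta$ be uniform on the sphere. Fix $w$ with $\|w\|_q\le1$, and put $F(\theta)=\langle w,\tau_\theta\rangle$. This function is odd. By the Hölder and Rosenthal inequalities,
$$|F(\theta)-F(\theta')|\le\|(\theta-\theta')\cdot Z\|_p\le C|\theta-\theta'|,$$
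where $|\cdot|$ is the Euclidean norm. A centered $C$-Lipschitz function on the unit sphere satisfies $\log\mathbb Ee^{tF}\le C't^2/N$ for all real $t$ (Vershynin, 2018, Section 5.1).

The density of $Q_\theta$ relative to $\Lambda/2$ lies in $[3/4,5/4]$. After $k<n$ observations, the posterior density relative to the prior is therefore at most $2^n$. By Jensen's inequality, for $t>0$,
$$t\langle w,\bar\tau_k\rangle\le n\log2+C't^2/N.$$
This holds for every data set and every such $w$. Optimizing over $t$ and $w$ gives $\|\bar\tau_k\|_p\le C\sqrt{n/N}$.

By Lemma 2, power $1-\beta>\alpha$ with $n$ observations requires $n(n/N)^{p/2}\ge c$. Since $N\asymp m^2$, this means
$$n\ge cm^{2p/(p+2)}=cm^{1+1/(4s+1)}.\qquad∎$$
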